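# A short proof and a corrected sampling threshold for the largest inner product of Wigner d-functions on regular grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensing matrices on the rotation group are often built from Wigner D-functions of degree less than $B$, sampled at $m$ elevations with equispaced cosines. Bangun, Behboodi and Mathar stated that, for $m\ge (B+2)^2/10+1$, the largest inner product of two sampled Wigner d-functions of equal orders is that of the Legendre polynomials $P_{B-3}$ and $P_{B-1}$. We show that this statement is false for $B=8$, $m=11$, and that it has counterexamples for every large $B$. We then prove the same conclusion with $10$ replaced by $4$, the largest integer for which it is true. The proof applies the Euler–Maclaurin formula directly to the product of two d-functions and uses no Wigner 3j symbols.

## 1 Introduction

Recovering a band-limited function on the sphere or the rotation group from samples is a linear inverse problem. For deterministic samples, its matrix is commonly judged by the mutual coherence, the largest normalized inner product of two distinct columns. When two columns have equal orders, their inner product depends only on the elevation samples. One therefore wants to know which of these inner products is largest.

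The main theorem of [2] answers this question for equispaced samples. That theorem cannot be proved as printed, because its sampling condition is too weak. We keep its conclusion, for all degrees and orders, and give a short proof under a condition whose constant is close to optimal.

### 1.1 Related Works

Bangun, Behboodi and Mathar studied this sampling pattern in [1], and their subsequent paper [2] is the closest earlier work. We refer throughout to its arXiv version of October 2020. We know of no other proof and no earlier counterexample.

The argument in [2] expands a product of d-functions in Legendre polynomials. It then combines three lemmas on 3j symbols, three results on sums of Legendre samples, and Abel summation. The sums of Legendre samples are shown to increase up to degree $B-1$ [2, Lemma 2], but this monotonicity is used up to degree $2B-4$. To apply that lemma in the required range one must assume

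$$m\ge \frac{(2B-1)^2}{10}+1. \tag{1}$$

The numerical verification in [2, Figure 2] concerns normalized columns, so it tests a different quantity.

We retain two ideas from [2]. The first is to express an equispaced sum through Bernoulli numbers and estimate these by zeta values. Indeed, [2, Lemma 1] is the Euler–Maclaurin formula for a single Legendre polynomial. The second is to treat zero and nonzero orders separately, using the gap between their constant terms, $1$ and at most $1/2$. The other tools are classical [3]. A number of nodes quadratic in the degree is also familiar from equispaced quadrature [4].

### 1.2 Summary of Contributions

- We prove the identity of [2, Theorem 1] for $m\ge (B+2)^2/4+1$, and also throughout the range (1).
- We replace the 3j analysis by one bound on Taylor coefficients at the endpoints. The ordering of the Legendre inner products follows from the sign of one derivative.
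- We disprove the printed statement and show that the denominator $4$ cannot be raised to $9/2$.

### 1.3 Notation

We write $v_+=\max(v,0)$ and $\check f(x)=f(-x)$. A binomial coefficient with negative lower index is zero. For $m\ge2$ and any integer $l$, put

$$M=m-1,\qquad s_l=\frac{l(l+1)}{M}\ge 0,\qquad t=s_{B-1}=\frac{B(B-1)}{M}.$$

## 2 Definitions and Problem Formulation

### 2.1 Wigner d-functions

For integers $k,n$ with $|k|,|n|\le l$, let $\xi=|k-n|$, $\lambda=|k+n|$ and $\alpha=l-(\xi+\lambda)/2$. Note that $\xi+\lambda=2\max(|k|,|n|)$. With $x=\cos\theta$ and $u=(1-x)/2$, the Wigner d-function is

$$\mathrm d_l^{k,n}(x)=\pm\sqrt{\frac{\alpha!\,(\alpha+\xi+\lambda)!}{(\alpha+\xi)!\,(\alpha+\lambda)!}}\;u^{\xi/2}(1-u)^{\lambda/2}P_\alpha^{(\xi,\lambda)}(x), \tag{2}$$

where $P_\alpha^{(\xi,\lambda)}$ is the Jacobi polynomial and the sign depends only on $k,n$. In particular, $\mathrm d_l^{0,0}=P_l$. Orthogonality and reflection symmetry of Jacobi polynomials give

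$$\int_{-1}^1\mathrm d_{l_1}^{k,n}\,\mathrm d_{l_2}^{k,n}\,dx=0\quad(l_1\ne l_2),\qquad \mathrm d_l^{k,n}(-x)=\pm\,\mathrm d_l^{k,-n}(x). \tag{3}$$

### 2.2 Problem Formulation

The sampling points are $x_p=\cos\theta_p=(2p-m-1)/(m-1)$ for $p=1,\dots,m$. We seek the largest absolute value of

$$S_{l_1,l_2}^{k,n}=\sum_{p=1}^m \mathrm d_{l_1}^{k,n}(x_p)\,\mathrm d_{l_2}^{k,n}(x_p),\qquad 0\le l_1<l_2\le B-1,\quad |k|,|n|\le l_1.$$

### 2.3 Euler–Maclaurin Summation

For a polynomial $f$, define $a_j(f)=(2/M)^jf^{(j)}(1)/j!$, so that

$$f(x)=\sum_{j\ge0}a_j(f)\,(-Mu)^j.$$

For odd $j$, let $\beta_j$ be the $(j+1)$-st Bernoulli number divided by $j+1$. By [3, (25.6.2)],

$$\beta_j=(-1)^{(j-1)/2}\,\frac{2\,j!\,\zeta(j+1)}{(2\pi)^{j+1}}. \tag{4}$$

The first five values are $\frac1{12},-\frac1{120},\frac1{252},-\frac1{240},\frac1{132}$. The Euler–Maclaurin formula [3, §2.10(i)] is exact for polynomials and reads

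$$\sum_{p=1}^m f(x_p)=\frac M2\int_{-1}^1 f\,dx+E(f)+E(\check f),\qquad E(f)=\frac{a_0(f)}2+\sum_{j\text{ odd}}\beta_j\,a_j(f).$$

The product $f=\mathrm d_{l_1}^{k,n}\mathrm d_{l_2}^{k,n}$ is a polynomial by (2), and its integral vanishes by (3). Hence

$$S_{l_1,l_2}^{k,n}=E(f)+E(\check f). \tag{5}$$

## 3 Main Results

**Theorem 1.** *Let $B\ge3$ and*

$$m\ge\min\left\{\frac{(B+2)^2}{4},\ \frac{B(B-1)}3\right\}+1. \tag{6}$$

*Then*

$$\max_{\substack{0\le l_1<l_2\le B-1\\ |k|,|n|\le l_1}}\left|S_{l_1,l_2}^{k,n}\right|=\left|\sum_{p=1}^m P_{B-3}(x_p)P_{B-1}(x_p)\right|. \tag{7}$$

Since $B(B-1)/3<(2B-1)^2/12$, condition (1) implies (6). For $B\ge4$ the maximizing pair has $l_1>0$, so (7) also holds under the restriction $l_1>0$ made in [2]. Taking $n=0$ gives the result for spherical harmonics.

**Corollary 1.** *Under (6), identity (7) remains true when the d-functions are replaced by the associated Legendre functions $\sqrt{(l-k)!/(l+k)!}\,P_l^k=\pm\mathrm d_l^{k,0}$.*

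The constant $4$ leaves little room for improvement.

**Proposition 1.** *Even with the restriction $l_1>0$, identity (7) fails*

1. *for $B=8$ and $m=11$;*
2. *for every sufficiently large $B$ and $m=\lceil \tfrac29(B+2)^2\rceil+1$.*

Both cases satisfy the hypothesis $m\ge(B+2)^2/10+1$ of [2, Theorem 1].

**Remark 1.** The normalized inner product of any two distinct columns is a lower bound for the mutual coherence. The bound obtained from $P_{B-3}$ and $P_{B-1}$ therefore remains valid when (7) fails.

Theorem 1 rests on the two lemmas stated next, which are proved in Section 8.

## 4 Inequalities for Products of Wigner d-functions

One estimate controls the terms of (5) for all degrees and orders. It requires no sampling condition.

**Lemma 1.** *Let $f=\mathrm d_{l_1}^{k,n}\mathrm d_{l_2}^{k,n}$ with $l_1,l_2\le B-1$. For every $j\ge0$,*

$$0\le(-1)^\xi a_j(f)\le\binom{2j}{j-\xi}\frac{t^j}{j!^2}. \tag{8}$$

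*For a single Legendre polynomial,*

$$a_j(P_l)=q_j(s_l),\qquad\text{where}\quad q_j(v)=\frac1{j!^2}\prod_{r=0}^{j-1}(v-s_r)_+. \tag{9}$$

For odd $j$ it follows that $|\beta_ja_j(f)|\le h_jt^j$, where

$$h_j=\frac{|\beta_j|}{j!^2}\binom{2j}{j},\qquad h_1=\frac16,\quad h_3=\frac1{216},\quad h_5=\frac1{14400},\quad h_7=\frac{143}{254016000}.$$

From now on, sums involving $\beta_j$ or $h_j$ run over odd $j$. Since $\zeta$ decreases on $(1,\infty)$ and $\binom{2j+4}{j+2}\le16\binom{2j}j$, formula (4) gives

$$\frac{h_{j+2}}{h_j}\le\frac4{\pi^2(j+1)(j+2)}. \tag{10}$$

Consequently,

$$\sum_{j\ge5}h_j4^j<\frac1{10},\qquad\sum_{j=7,11,15,\dots}6j\,h_j4^{j-1}<\frac1{10}. \tag{11}$$

Indeed, the first terms of these series are below $0.072$ and $0.097$, and by (10) the ratios of consecutive terms are below $1/6$ and $1/64$, respectively.

## 5 Finite Sums of Products of Legendre Polynomials

By (9), the expansion of $E(P_{l_1}P_{l_2})$ begins with $\frac12+\frac1{12}(s_{l_1}+s_{l_2})$, which increases with both degrees. With enough samples, the remaining terms preserve this ordering.

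**Lemma 2.** *Under (6), $E(P_{l_1}P_{l_2})$ is strictly increasing in each of $l_1,l_2\in\{0,\dots,B-1\}$.*

The lemma has no parity restriction, so the degrees can be raised independently.

## 6 Conclusions and Future Works

Each inner product of equal orders is the sum of two endpoint contributions. Comparing these contributions identifies the largest inner product, and it places the best denominator in the sampling condition of [2] between $4$ and $9/2$. We do not determine its exact value. We also do not decide whether the analogue of (7) for normalized columns holds with denominator $10$, as the experiments in [2] suggest.

## 7 Proof of Main Theorem

Write $S^*=S^{0,0}_{B-3,B-1}$. Condition (6) implies $t\le4$.

*Zero orders.* If $l_1+l_2$ is odd, then $S^{0,0}_{l_1,l_2}=0$ because the grid is symmetric. Otherwise $P_{l_1}P_{l_2}$ is even and $l_1\le B-3$. By (5) and Lemma 2,

$$1=2E(P_0P_0)\le S^{0,0}_{l_1,l_2}=2E(P_{l_1}P_{l_2})\le2E(P_{B-3}P_{B-1})=S^*.$$

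*A lower bound for $S^*$.* By (9), we have $0\le a_j(P_{B-1})\le t^j/j!^2$, with equality on the right for $j=0,1$. Also $\binom{2j}j\ge20$ for $j\ge3$. Lemma 2 and (11) now give

$$S^*\ge2E(P_0P_{B-1})\ge1+\frac t6-\frac1{10}\sum_{j\ge3}h_j4^j>1+\frac t6-\frac1{10}\left(\frac8{27}+\frac1{10}\right)>\frac9{10}+\frac t6.$$

*Nonzero orders.* Let $(k,n)\ne(0,0)$ and $f=\mathrm d_{l_1}^{k,n}\mathrm d_{l_2}^{k,n}$. By (8), the coefficients $a_j=a_j(f)$ all have the same sign. Since $\beta_3<0<\beta_1$, we obtain from (11)

$$|E(f)|\le\max\left\{\frac{|a_0|}2+\frac{|a_1|}{12},\ \frac{|a_3|}{120}\right\}+\frac1{10}.$$

For $t\le4$, inequality (8) bounds the two entries of the maximum as follows.

| | first entry | second entry |
|---|---|---|
| $\xi=0$ | $1/2+t/6$ | $8/27$ |
| $\xi=1$ | $1/3$ | $2/9$ |
| $\xi\ge2$ | $0$ | $4/45$ |

By (3), the same bounds hold for $\check f$ with $\lambda$ in place of $\xi$. Since $\xi+\lambda\ge2$, either one of $\xi,\lambda$ is zero and the other is at least $2$, or both are positive. Thus (5) yields

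$$\left|S^{k,n}_{l_1,l_2}\right|\le\max\left\{\frac12+\frac t6+\frac4{45},\ \frac23\right\}+\frac15<\frac9{10}+\frac t6<S^*.\qquad\blacksquare$$

## 8 Proofs of Lemmas and Proposition

### 8.1 Proof of Lemma 1

For an integer $\nu$ with $|\nu|\le l\le B-1$, put

$$F_{l,\nu}=\frac{{}_2F_1(\nu-l,\ \nu+l+1;\ \xi+1;\ u)}{\xi!}=\sum_{i\ge0}\frac{(-Mu)^i}{i!\,(i+\xi)!}\prod_{r=\nu}^{\nu+i-1}(s_l-s_r).$$

The second equality uses $(l-r)(l+r+1)=M(s_l-s_r)$. Each product either contains the zero factor $r=l$, or has all its factors in $[0,t]$. It therefore lies in $[0,t^i]$.

Let $\kappa=(\xi+\lambda)/2$ and $\kappa'=(\xi-\lambda)/2$. These are integers with $|\kappa'|\le\kappa\le l$ for $l=l_1,l_2$. The hypergeometric form of the Jacobi polynomials [3, (18.5.7)] is

$$P_\alpha^{(\xi,\lambda)}(x)=\frac{(\alpha+\xi)!}{\alpha!}\,F_{l,\kappa}.$$

For $\xi=\lambda=0$ this proves (9). In general, it turns (2) into $\mathrm d_l^{k,n}=\pm c_l\,u^{\xi/2}(1-u)^{\lambda/2}F_{l,\kappa}$, where $c_l>0$ and

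$$c_l^2=\frac{(l+\kappa')!\,(l+\kappa)!}{(l-\kappa)!\,(l-\kappa')!}=\prod_{r=-\kappa'}^{\kappa-1}(l-r)(l+r+1)\le(Mt)^\xi.$$

Euler's transformation ${}_2F_1(a,b;c;u)=(1-u)^{c-a-b}\,{}_2F_1(c-a,c-b;c;u)$ [3, (15.8.1)] gives $(1-u)^\lambda F_{l,\kappa}=F_{l,\kappa'}$. Therefore

$$f=c_{l_1}c_{l_2}\,u^\xi\,F_{l_1,\kappa}\,F_{l_2,\kappa'}.$$

Comparing coefficients of $(-Mu)^j$, we find

$$0\le(-1)^\xi a_j(f)\le\sum_{i+i'=j-\xi}\frac{t^j}{i!\,(i+\xi)!\,i'!\,(i'+\xi)!}=\frac{t^j}{j!^2}\sum_{i+i'=j-\xi}\binom ji\binom j{i'}.$$

Vandermonde's identity gives (8). $\blacksquare$

### 8.2 Proof of Lemma 2

By (9), $E(P_{l_1}P_{l_2})=G(s_{l_1},s_{l_2})$, where

$$G(v,w)=\frac12+\sum_j\beta_j\sum_{i=0}^jq_i(v)\,q_{j-i}(w),\qquad 0\le v,w\le t.$$

The sum is finite, since $q_i$ vanishes on $[0,t]$ for $i\ge B$. Thus $G$ is symmetric, continuous and piecewise polynomial. It suffices to prove $\partial_vG>0$ when $v$ is none of the points $s_r$.

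Put $D_j=\sum_{i=1}^j q_i'(v)\,q_{j-i}(w)$, so that $D_1=1$. The definition of $q_i$ gives

$$0\le q_i(w)\le\frac{w^i}{i!^2},\qquad0\le q_i'(v)\le\frac{i\,v^{i-1}}{i!^2}. \tag{12}$$

Since $\sum_i i\binom ji^2=\frac j2\binom{2j}j$, it follows that $0\le12|\beta_j|D_j\le6j\,h_jt^{j-1}$. We discard the nonnegative terms $j=9,13,\dots$ of $\partial_vG$ and apply (11) to the terms $j=7,11,\dots$. This leaves

$$12\,\partial_vG>\frac9{10}-\left(\frac{D_3}{10}-\frac{D_5}{21}\right). \tag{13}$$

If $t\le3$, then $D_3/10\le t^2/12\le3/4$ and we are done. This case already covers the range (1).

If $t>3$, then (6) forces $(B+2)^2/4\le M<B(B-1)/3$. Hence $B\ge17$ and $M>90$. Let $\tilde v=(v-s_3)_+$ and $\tilde w=(w-s_3)_+$, where $s_3=12/M$. For $i=2,3,4$ we have $q_i'(v)\ge i\tilde v^{i-1}/i!^2$ and $q_{5-i}(w)\ge\tilde w^{5-i}/(5-i)!^2$. Keeping these three terms of $D_5$ gives

$$D_5\ge Q(\tilde v,\tilde w),\qquad Q(v,w)=\frac{vw\,(v^2+3vw+2w^2)}{144}.$$

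On $[0,4]^2$ the two partial derivatives of $Q$ are nonnegative and sum to at most $32/3$. Therefore

$$D_5\ge Q(v,w)-\frac{128}M>Q(v,w)-\frac32.$$

By (12), we also have $D_3\le v^2/12+vw/2+w^2/4$. With $z=vw\le16$, these bounds give

$$\frac{D_3}{10}-\frac{D_5}{21}\le v^2\left(\frac1{120}-\frac z{3024}\right)+w^2\left(\frac1{40}-\frac z{1512}\right)+\frac z{20}-\frac{z^2}{1008}+\frac1{14}.$$

Both parentheses are positive and $v^2,w^2\le16$, so the right side is at most

$$\frac8{15}+\frac z{20}-\frac{z(16+z)}{1008}+\frac1{14}.$$

This quadratic increases on $[0,16]$ and equals $113/126<9/10$ at $z=16$. By (13), $\partial_vG>0$. $\blacksquare$

### 8.3 Proof of Proposition 1

*Part 1.* For $m=11$ the nodes are $0,\pm0.2,\dots,\pm1$. The polynomials $P_3,P_5,P_7$ are odd and take the following exact values.

| $x$ | $0.2$ | $0.4$ | $0.6$ | $0.8$ | $1$ |
|---|---|---|---|---|---|
| $P_3$ | $-0.28$ | $-0.44$ | $-0.36$ | $0.08$ | $1$ |
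| $P_5$ | $0.30752$ | $0.27064$ | $-0.15264$ | $-0.39952$ | $1$ |
| $P_7$ | $-0.2935168$ | $-0.0145904$ | $0.3225984$ | $-0.2396512$ | $1$ |

Multiplying and summing, without rounding, we get

$$S^{0,0}_{3,7}=1.90659392>1.904585990912=S^{0,0}_{5,7}.$$

This contradicts (7) for $B=8$.

*Part 2.* Let $B\to\infty$ with $M=\lceil\frac29(B+2)^2\rceil$. Then $t<9/2$ and $t\to9/2$. Suppose that $l=l(B)\le B-1$ satisfies $s_l\to\tau>0$. By (9), both $a_i(P_l)$ and $a_i(P_{l-2})$ tend to $\tau^i/i!^2$ for each $i$. The terms of $E(P_{l-2}P_l)$ are dominated by $h_j(9/2)^j$, which is summable by (10). Hence

$$S^{0,0}_{l-2,l}\longrightarrow H(\tau)=1+2\sum_j(-1)^{(j-1)/2}h_j\tau^j.$$

At $\tau=9/2$, the terms of $H$ and of $H'$ alternate in sign, and by (10) they decrease in absolute value from $j=3$ onwards. Truncating $H$ after $j=3$ gives $H(9/2)>1+\frac32-\frac{27}{32}>0$. Truncating $H'$ after $j=9$ and rounding each term upwards gives

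$$3H'(9/2)<1-1.6875+0.8543-0.1963+0.0254<0.$$

So there is $\tau\in(0,9/2)$ with $H(\tau)>H(9/2)>0$. Take $l=\lfloor\sqrt{\tau M}\rfloor$. For all large $B$ we have $2<l<B-1$ and

$$S^{0,0}_{l-2,l}>S^{0,0}_{B-3,B-1}>0,$$

which contradicts (7). $\blacksquare$
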